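# Asymptotic Core Consistency for CP Tensor Models with Applications to Rank Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core consistency diagnostic (CORCONDIA) of Bro and Kiers is a standard tool for choosing the rank of a CP model. It is expected to be near 100 at the true rank and to collapse beyond it. We prove that the collapse does not occur when the model is correct. For a strong rank-$R$ signal in $d\times d\times d$ white Gaussian noise, the diagnostic of the least-squares fit tends to 100 at every fixed order $F\ge R$, so the usual rule selects the largest order offered. The proof rests on a new fact about Gaussian tensors: the best Tucker approximation of rank $(k,k,k)$ captures asymptotically the same energy, about $8.24\,kd$, as the best CP approximation of rank $k$. We also show that unfitted signal inside the mode subspaces does produce a collapse. Finally, computing the core on an independent replicate gives a finite-sample test and a consistent selection rule.

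## 1 Introduction

Tensor decompositions are a basic tool for learning latent structure from multiway data. The CP model (Harshman, 1970) writes an array as a sum of rank-one components, which are identifiable under mild conditions and are therefore read as topics, communities or chemical sources. This reading depends on fitting the right number of components, since a surplus component is reported as a finding like any other.

A standard way to choose this number is the core consistency diagnostic of Bro and Kiers (2003). It freezes the fitted CP loadings, regresses the data on all their interactions, and measures how close the resulting Tucker core is to the diagonal core that CP assumes. One retains the largest model with a high score. The diagnostic has been extended to PARAFAC2 (Kamstrup-Nielsen et al., 2013), scaled to large arrays (Papalexakis and Faloutsos, 2015), built into automatic tensor mining (Papalexakis, 2016), and studied under compression (Tsitsikas and Papalexakis, 2019). Current applications use fixed thresholds such as 55–60 or 80 (Hussein et al., 2026; Ahn et al., 2026).

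Bro and Kiers found that the method works on real data, but concluded from simulations that its theory was incomplete. Consistency has since been proved for other rules, including a recent one based on stability across initializations (SIRI, 2027). To our knowledge, it has remained open whether core consistency recovers the rank, even under white Gaussian noise.

A separate literature studies how well a rank-one tensor can fit pure noise. Auffinger et al. (2013) located the ground state of the spherical $p$-spin model, and Subag (2023) studied its multi-species versions. Dartois and McKenna (2024) and Bates and Sohn (2025) gave matching bounds for the injective norm of a Gaussian tensor. For Tucker approximations of higher rank, the bounds we know hold only up to constant factors (Zhang and Xia, 2018).

The difficulty is that core consistency measures the difference between two fits to noise, one CP and one Tucker, so constant factors decide the answer. Moreover, a best CP fit need not exist (de Silva and Lim, 2008), and the diagnostic inverts loading matrices that could be nearly singular. We find the sharp Tucker constant at every fixed rank, show that CP attains it, and show that every nearly optimal CP fit is well conditioned. Together these facts answer the consistency question in the negative.

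Section 2 gives the background. Section 3 states the main result, and Section 4 the theorem on Gaussian tensors behind it. Section 5 treats unfitted signal, Section 6 gives the held-out diagnostic, and Section 7 discusses the scope. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

All tensors are real and have three modes. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $X_{(m)}$ for the mode-$m$ unfolding. Put $X(u,v,w)=\langle X,u\otimes v\otimes w\rangle$, and let $\|X\|_{\rm inj}$ be its maximum over unit vectors. Multiplication by a matrix in mode $m$ is $M\cdot_mX$, and in all three modes is $(M_1,M_2,M_3)\cdot X$. The unit diagonal tensor is $\mathcal I_F=\sum_{f\le F}e_f^{\otimes3}$. The pseudoinverse of $M$ is $M^+$, and $M\oplus M'$ is block diagonal. A *frame* is a triple $U=(U_1,U_2,U_3)$ of matrices with orthonormal columns $u_j^{(m)}$. The letter $K$ denotes constants that do not depend on the dimension.

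### 2.2 Core Consistency

A *fit of order $F$* is a decomposition
$$X=\sum_{f=1}^F\hat w_f\,\hat a_f^{(1)}\otimes\hat a_f^{(2)}\otimes\hat a_f^{(3)},\qquad \hat w_f\ge0,\quad\|\hat a_f^{(m)}\|=1,$$
with factor matrices $\hat A_m=[\hat a_1^{(m)},\dots,\hat a_F^{(m)}]$. For $\kappa\in(0,1]$ and $w>0$, it is *$(\kappa,w)$-regular* if all weights are at least $w$ and $\hat A_m^\top\hat A_m\succeq\kappa^2I$ for each $m$.

The loadings are $B_m=\hat A_m\operatorname{diag}(\hat w)^{s_m}$, where $s_m\ge0$ and $s_1+s_2+s_3=1$. Common conventions are $(1,0,0)$ and $(\frac13,\frac13,\frac13)$. Our results hold for every choice. Given data $Y$, the least-squares core and the core consistency are
$$G=(B_1^+,B_2^+,B_3^+)\cdot Y,\qquad \mathrm{CC}_F=100\Big(1-\frac{\|G-\mathcal I_F\|^2}{F}\Big).\tag{1}$$
The *Tucker refit* $\tilde X=(B_1,B_2,B_3)\cdot G$ is the orthogonal projection of $Y$ onto $\bigotimes_m\operatorname{col}(B_m)$. For a threshold $\tau<100$, the selected rank is
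$$\hat R=\max\{F\le F_{\max}:\mathrm{CC}_F\ge\tau\}.\tag{2}$$

### 2.3 Gaussian Tensors

Define $g\in(0,2^{-1/2})$ and $\Gamma$ by
$$\Gamma=\frac1g+2g,\qquad \frac12+g^2-\log g-\frac{\Gamma^2}{6}=0.\tag{3}$$
As a function of $g$, the left side of the second equation has derivative $(1-g^2)(1-2g^2)/(3g^3)>0$. It tends to $-\infty$ at $0$ and equals $\frac13+\frac1{3e}-\frac e6>0$ at $e^{-1/2}$. So the solution is unique, and
$$g<e^{-1/2},\qquad \Gamma-3g>1,\qquad\Gamma-4g>0.\tag{4}$$
Numerically, $g\approx0.596$ and $\Gamma\approx2.870$. The left side in (3) is the complexity function of Auffinger et al. (2013) at energy $\Gamma/\sqrt3$, so $\Gamma/\sqrt3\approx1.657$ is their 3-spin ground-state constant.

If $E\in\mathbb R^{d\times d\times d}$ has independent $\mathrm N(0,1)$ entries, then
$$\|E\|_{\rm inj}/\sqrt d\to\Gamma\quad\text{in probability}.\tag{5}$$
The upper bound is due to Dartois and McKenna (2024) and the lower bound to Bates and Sohn (2025). We use only the lower bound.

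## 3 Correctly Specified CP Models

Two deterministic lemmas reduce the problem to a comparison of residual sums of squares.

**Lemma 3.1** (Core Error and Tucker Improvement). *For a $(\kappa,w)$-regular fit, the map $Z\mapsto(B_1^+,B_2^+,B_3^+)\cdot Z$ has norm at most $1/(\kappa^3w)$, and*
$$\|G-\mathcal I_F\|^2\le\frac{\|Y-X\|^2-\|Y-\tilde X\|^2}{\kappa^6w^2}.$$

**Lemma 3.2** (Stable Uniqueness with Unequal Weights). *For all $F,\kappa,\varepsilon$ there is $\eta>0$ with the following property in every format. Let $X^\circ$ be a $(\kappa,w)$-regular fit of order $F$, and let $X$ be any fit of order $F$ with $\|X-X^\circ\|\le\eta w$. After a permutation and sign changes, corresponding factor vectors are within $\varepsilon$, and the ratios of corresponding weights lie in $[1-\varepsilon,1+\varepsilon]$.*

Lemma 3.2 is a stable form of classical CP uniqueness (Harshman, 1970). It places no upper bound on the weights, which matters because signal and noise components have different scales.

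**Assumption 3.1.** We observe $Y=T+\sigma E\in\mathbb R^{d\times d\times d}$, where $E$ has independent $\mathrm N(0,1)$ entries and $d\to\infty$. The signal $T=\sum_{r\le R}w_r\,a_r^{(1)}\otimes a_r^{(2)}\otimes a_r^{(3)}$ is $(\kappa,w_{\min})$-regular, with $R$ and $\kappa$ fixed and $w_{\min}/(\sigma\sqrt d)\to\infty$.

A fit of order $F$ is *nearly optimal* if $\|Y-X\|^2$ is within $o_p(\sigma^2d)$ of its infimum over fits of that order. Such fits always exist, and they include the least-squares fit whenever it exists.

**Theorem 3.1** (Core Consistency Under True and Over-Specified Rank). *Under Assumption 3.1, fix any $F\ge R$. Every sequence of nearly optimal fits of order $F$ satisfies*
$$\mathrm{CC}_F\to100\quad\text{in probability}.$$
*Moreover, $R$ of the fitted components converge to the true ones in direction and relative weight. The other $F-R$ have weights $(\Gamma+o_p(1))\sigma\sqrt d$. In every mode, they are asymptotically orthogonal to one another and to the signal.*

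Hence, for every fixed $\tau<100$ and $F_{\max}>R$, rule (2) satisfies
$$P(\hat R=F_{\max})\to1.$$
The variant that stops just before the first score below $\tau$ also returns $R$ with probability tending to zero. A stronger signal does not help, since Assumption 3.1 allows $\sigma$ to vanish arbitrarily fast.

Inconsistency itself needs neither a large dimension nor Gaussian noise.

**Proposition 3.1** (Fixed Format). *Fix a regular signal $T$ of order $R$ in a format whose dimensions are all at least $F>R$. Let $Y=T+\sigma E$, where the law of $E$ has full support. Suppose that the residual sum of squares of the order-$F$ fit is within $o(\sigma^2)$ of its infimum. Then $\liminf_{\sigma\to0}P(\mathrm{CC}_F\ge\tau)>0$ for every $\tau<100$.*

## 4 Tucker Approximation of Noise

Surplus components can fit noise on their own or through interactions with the signal subspaces. The following setup covers both.

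Fix $R\ge0$ and $k\ge1$, and put $F=R+k$. Write $\mathbb R^d=\mathbb R^R\oplus\mathbb R^n$, and fix subspaces $\mathcal V_1,\mathcal V_2,\mathcal V_3\subset\mathbb R^R\otimes\mathbb R^R$. Define
$$\mathcal L_n=(\mathbb R^R)^{\otimes3}\oplus\bigoplus_{m=1}^3(\mathbb R^n\otimes_m\mathcal V_m),$$
where $\otimes_m$ places $\mathbb R^n$ in mode $m$. Define $\mathcal L_k\subset\mathbb R^{F\times F\times F}$ in the same way, and let $\mathcal N=\mathcal L_k^\perp$. For matrices $U_m\in\mathbb R^{n\times k}$, put
$$U\cdot S=(I_R\oplus U_1,\,I_R\oplus U_2,\,I_R\oplus U_3)\cdot S,\qquad\Theta(U)=P_{\mathcal N}(U^\top\cdot E),$$
where $U^\top\cdot$ is the adjoint of $U\cdot$ and $P_{\mathcal N}$ is the orthogonal projection. Since $U\cdot\mathcal L_k\subset\mathcal L_n$ and $U^\top\cdot\mathcal L_n\subset\mathcal L_k$, we have $U\cdot\mathcal N\perp\mathcal L_n$.

The *pure block* of a tensor consists of the entries whose three indices all exceed $R$. Let $\mathcal B\subset\mathcal N$ be the set of tensors $S$ supported on the pure block with $S_{(m)}S_{(m)}^\top=0\oplus\Gamma^2I_k$ for each $m$.

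**Theorem 4.1** (Optimal Tucker Cores of a Gaussian Tensor). *Let $E$ have independent $\mathrm N(0,1)$ entries, let $U$ range over frames, and let $\varepsilon\in(0,1)$.*

*(a) For large $n$,* $P\big(\max_U\|\Theta(U)\|\ge(\sqrt k\,\Gamma+\varepsilon)\sqrt n\big)\le e^{-\varepsilon n/2}$.

*(b) There is $\eta>0$ such that, with probability tending to one, every frame with $\|\Theta(U)\|\ge(\sqrt k\,\Gamma-\eta)\sqrt n$ satisfies $\operatorname{dist}(\Theta(U)/\sqrt n,\mathcal B)\le\varepsilon$.*

*(c) With probability tending to one, some frame satisfies $E(u_j^{(1)},u_j^{(2)},u_j^{(3)})\ge(\Gamma-\varepsilon)\sqrt n$ for all $j\le k$.*

**Remark 4.1.** For $R=0$, parts (a) and (c) say that the best Tucker approximation of rank $(k,k,k)$ and the best CP approximation of rank $k$ both reduce $\|E\|^2$ by $(k\Gamma^2+o_p(1))d$. A parameter count does not imply this. The core has only $k^3$ entries, but each can be of order $\sqrt d$ once the frame is chosen from the data.

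## 5 CP Models with Unfitted Signal

Sharp drops of the diagnostic are common on real data. The next result gives a mechanism for them. If surplus components are used to fit signal inside the original mode subspaces, the loadings become nearly singular and amplify the noise.

Call loadings *stationary* if each $B_m$ solves the least-squares problem with the other two held fixed.

**Theorem 5.1** (Collapse of Core Consistency). *Fix $T$ of multilinear rank $(R,R,R)$ in a format whose dimensions exceed $R$. Fix matrices $B_1^0,B_2^0,B_3^0$ of rank $R$ with $F>R$ columns, whose pairwise Khatri–Rao products have full column rank. The following holds for Lebesgue-almost every $E$. If stationary loadings for $Y=T+\sigma E$ converge to $(B_m^0)$ as $\sigma\to0$, then $\mathrm{CC}_F\le-c\,\sigma^{-4}$ for some $c>0$ and all small $\sigma$.*

**Remark 5.1.** For example, let $R\ge4$ and $T=\mathcal I_R+\delta\,\mathbf 1_R^{\otimes3}$, padded with zeros, where $\delta>0$. A branch of local minimizers of order $R+1$ satisfies the hypothesis (Section A.6). For small $\delta$ and $\sigma$, Lemmas 3.1 and 3.2 show that $\mathrm{CC}_R$ is close to 100. So a small departure from the rank-$R$ model restores the familiar drop after $R$, once it dominates the noise.

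## 6 Held-Out Core Consistency

The failure in Theorem 3.1 arises because the same noise determines both the loadings and the core. Given an independent replicate $Y'=T+E'$, keep the loadings fitted to $Y$ and define
$$D_F=\|(B_1^+,B_2^+,B_3^+)\cdot Y'-\mathcal I_F\|,\qquad\hat R'=\max\{F\le F_{\max}:D_F\le\eta\}.$$

**Theorem 6.1** (Validity and Consistency of the Held-Out Core).

*(a) Let $T$ have CP rank less than $F$, and let every linear functional of $E'$ be symmetric and unimodal about zero. For any format, any fitting algorithm and any $\eta\in(0,1)$,*
$$P(D_F\le\eta\mid Y)\le\frac{\eta}{1+\eta}.$$

*(b) Under Assumption 3.1, let $E'$ be an independent copy of $\sigma E$, and let the fit of order $R$ be nearly optimal. Then $D_R=O_p(\sigma\sqrt d/w_{\min})$. Hence, for fixed $F_{\max}\ge R$, we have $P(\hat R'=R)\to1$ whenever $\eta\to0$ and $\eta\,w_{\min}/(\sigma\sqrt d)\to\infty$.*

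Part (a) covers centered Gaussian noise with any unknown covariance. If the noise is white Gaussian and $\sigma$ is known, one array suffices: for an independent standard Gaussian $Z$, the arrays $Y\pm\sigma Z$ are independent replicates (Rasines and Young, 2023).

## 7 Discussion

Under a correct CP model with white Gaussian noise, core consistency with a fixed threshold has asymptotically no power against any fixed number of surplus components. A high score is therefore not evidence that every component is real.

Theorem 3.1 is proved for cubic formats and for fits near the global optimum. A local algorithm may stop at a worse fit, which the theorem does not cover. It also does not exclude thresholds that approach 100 at a rate tuned to the signal. Theorem 5.1 is local and gives a sufficient condition for collapse. Rectangular formats, weak signals and orders that grow with $d$ remain open.

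## References

Ahn, D., Patel, H., Khattak, A., Chen, J., and Papalexakis, E. E. (2026). Extracting and analyzing rail crossing behavior signatures from videos using tensor methods. arXiv:2602.16057.

Auffinger, A., Ben Arous, G., and Černý, J. (2013). Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 66.

Bates, E. and Sohn, Y. (2025). Balanced multi-species spin glasses. arXiv preprint.

Beigi, S. (2013). Sandwiched Rényi divergence satisfies data processing inequality. *J. Math. Phys.*, 54.

Blachman, N. and Machol, R. (1987). Confidence intervals based on one or more observations. *IEEE Trans. Inform. Theory*, 33.

Bro, R. and Kiers, H. A. L. (2003). A new efficient method for determining the number of components in PARAFAC models. *J. Chemometrics*, 17.

Dartois, S. and McKenna, B. (2024). Injective norm of real and complex random tensors I. arXiv:2404.03627.

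de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 30.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. IMS.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53.

Harshman, R. A. (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 16.

Hussein, A., Anaissi, A., Prasad, M., and Braytee, A. (2026). An explainable and scalable hierarchical tensor framework for integrating multi-omics and digital pathomics. arXiv:2611.25584.

Kamstrup-Nielsen, M. H., Johnsen, L. G., and Bro, R. (2013). Core consistency diagnostic in PARAFAC2. *J. Chemometrics*, 27.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 46.

Papalexakis, E. E. (2016). Automatic unsupervised tensor mining with quality assessment. *SDM*.

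Papalexakis, E. E. and Faloutsos, C. (2015). Fast efficient and scalable core consistency diagnostic for the PARAFAC decomposition for big sparse tensors. *ICASSP*.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*, 110.

SIRI (2027). SIRI: Tensor rank selection via stability index with random initializations. arXiv:2612.45913.

Stegeman, A. and De Lathauwer, L. (2009). A method to avoid diverging components in the Candecomp/Parafac model for generic $I\times J\times2$ arrays. *SIAM J. Matrix Anal. Appl.*, 30.

Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 74.

Subag, E. (2023). TAP approach to multispecies spherical spin glasses II. *Ann. Probab.*, 51.

Tsitsikas, G. and Papalexakis, E. E. (2019). The core consistency of a compressed tensor. *IEEE Data Science Workshop*.

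Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory*, 64.

# Supplementary Material

## A Proofs and Technical Details

For a standard Gaussian $E$, let $\Omega=\{\|E\|_{\rm inj}\le5\sqrt n\}$, where $n=d-R$. The Sudakov–Fernique inequality gives $\mathbb E\|E\|_{\rm inj}\le3\sqrt d$. By Gaussian concentration, $P(\Omega^c)\le e^{-n}$ for large $n$. Expanding a tensor in orthonormal bases of its mode subspaces shows that, on $\Omega$,
$$|\langle E,Z\rangle|\le K\sqrt d\,\|Z\|\quad\text{for all $Z$ of bounded multilinear rank}.\tag{6}$$

### A.1 Proof of Lemma 3.1

We have $B_m^+=\operatorname{diag}(\hat w)^{-s_m}\hat A_m^+$, whose operator norm is at most $w^{-s_m}/\kappa$. Multiplying over the modes gives the first claim. Next, $G-\mathcal I_F=(B_1^+,B_2^+,B_3^+)\cdot(\tilde X-X)$. Since $X$ lies in the subspace onto which $Y$ is projected, $\|\tilde X-X\|^2=\|Y-X\|^2-\|Y-\tilde X\|^2$. ∎

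### A.2 Proof of Lemma 3.2

Restricting to the span of the factors, we may work in $\mathbb R^{2F}$ in each mode. It suffices to show that any sequence with $\eta\to0$ has a subsequence along which the asserted differences vanish.

First let $X^\circ=\mathcal I_F$, padded with zeros. Write $X=\sum_fa_f\otimes b_f\otimes c_f$ with unit $b_f,c_f$. Eventually $X_{(1)}$ has rank $F$. The matrices $b_f\otimes c_f$ then form a basis of its row space, which converges to $\mathcal D=\operatorname{span}\{e_j\otimes e_j:j\le F\}$. The only unit rank-one elements of $\mathcal D$ are $\pm e_j\otimes e_j$. So, along a subsequence and after moving signs into $a_f$, both $b_f$ and $c_f$ tend to some $e_{j(f)}$.

Suppose that $j(f)=j(f')=j$ with $f\ne f'$. The normalized difference of $b_f\otimes c_f$ and $b_{f'}\otimes c_{f'}$ has a limit point of norm one in $\mathcal D$. This point is tangent at $e_j\otimes e_j$ to the manifold of unit rank-one matrices. That tangent space is $\{b\otimes e_j+e_j\otimes c:b,c\perp e_j\}$, which is orthogonal to $\mathcal D$, a contradiction. Hence $j(\cdot)$ is a permutation, and $a_f\to e_{j(f)}$ by linear independence.

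In general, let $X^\circ$ have factor matrices $A_m$ and diagonal weight matrix $W$. In modes 2 and 3, apply $A_m^+$ on $\operatorname{col}(A_m)$ and an isometry on its complement. In mode 1, apply $W^{-1}A_1^+$ on $\operatorname{col}(A_1)$ and $w^{-1}$ times an isometry on its complement. This sends $X^\circ$ to the padded $\mathcal I_F$, and $X-X^\circ$ to a tensor of norm at most $\eta/\kappa^3$. The first case now applies. The maps in modes 2 and 3 have bounded condition numbers, so the factor vectors in those modes converge.

Exchanging modes 1 and 2 gives convergence in modes 1 and 3. The two permutations agree because they agree in mode 3. Finally, the $(f,f,f)$ entry of the transformed $f$th component is $(\hat w_f/w_f)\prod_m(A_m^+\hat a_f^{(m)})_f$. It tends to one, and each factor in the product tends to $\pm1$. Thus $\hat w_f/w_f\to1$. ∎

### A.3 Proof of Theorem 3.1

We use Theorem 4.1, which is proved independently in Section A.5. Take $\sigma=1$ and $k=F-R$. If $k=0$, all terms involving a frame are absent.

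Choose orthonormal bases in which each true factor matrix $A_m$ has column space $\mathbb R^R\oplus0$, and regard it as an $R\times R$ matrix. Let $\mathcal V_m=\operatorname{span}_r\{\bigotimes_{l\ne m}a_r^{(l)}\}$, the row space of $T_{(m)}$, and write $\mathcal L=\mathcal L_n$.

It suffices to prove the theorem along a further subsequence of any subsequence. We may therefore assume that the $\mathcal V_m$ converge. Replacing them by their limits changes $\Theta(U)$ by $o(\sqrt d)$ uniformly on $\Omega$, so the conclusions of Theorem 4.1 hold with probability tending to one. Passing to a further subsequence, we may assume that $\Omega$ holds eventually and that all $o_p$ terms are $o(\cdot)$ almost surely.

For a tensor $X$, put $\Delta=X-T$ and define its gain by
$$\gamma(X)=\|E\|^2-\|Y-X\|^2=2\langle E,\Delta\rangle-\|\Delta\|^2.$$

**Step 1: the gain of a Tucker tensor.** Let $X$ have multilinear rank at most $(F,F,F)$, and suppose $\gamma(X)\ge-d$. By (6), $\|\Delta\|\le K\sqrt d$.

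Split the rows of $X_{(m)}$ according to $\mathbb R^R\oplus\mathbb R^n$ and its columns according to $\mathcal V_m\oplus\mathcal V_m^\perp$. The signal occupies only the upper-left block, where its smallest singular value is at least $\kappa^3w_{\min}$. So the upper-left block of $X_{(m)}$ has an inverse of norm at most $K/w_{\min}$. Its Schur complement has rank at most $k$, and differs from the lower-right block of $\Delta_{(m)}$ by at most $Kd/w_{\min}=o(\sqrt d)$.

Put $\Delta^\perp=\Delta-P_{\mathcal L}\Delta$. That lower-right block is exactly the part of $\Delta^\perp$ whose mode-$m$ index exceeds $R$. Hence there is a frame $U$ such that applying $I_R\oplus U_mU_m^\top$ in mode $m$ changes $\Delta^\perp$ by $o(\sqrt d)$, for each $m$. With $S=U^\top\cdot\Delta^\perp\in\mathcal N$, we get
$$\Delta=P_{\mathcal L}\Delta+U\cdot S+o(\sqrt d).\tag{7}$$
The remainder has bounded multilinear rank, because every other term does. Using (6) and completing squares,
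$$\gamma(X)=\|P_{\mathcal L}E\|^2+\|\Theta(U)\|^2-\|P_{\mathcal L}(\Delta-E)\|^2-\|S-\Theta(U)\|^2+o(d).\tag{8}$$
By Theorem 4.1(a), $\gamma(X)\le\gamma^*+o(d)$, where $\gamma^*=\|P_{\mathcal L}E\|^2+k\Gamma^2d$.

**Step 2: CP attains this gain.** Write the projection of $E$ on $\mathbb R^n\otimes_m\mathcal V_m$ as $\sum_rz_r^{(m)}\otimes_m\bigotimes_{l\ne m}a_r^{(l)}$. By (6) and regularity, $\|z_r^{(m)}\|\le K\sqrt d$. For a frame $U$, define
$$X^\circ(U)=\sum_{r\le R}w_r\bigotimes_m\Big(a_r^{(m)}+\frac{z_r^{(m)}}{w_r}\Big)+\Gamma\sqrt d\sum_{j\le k}\bigotimes_mu_j^{(m)}.$$
This fit has order $F$ and is $(\kappa/2,\Gamma\sqrt d)$-regular for large $d$. The terms of degree at least two in $z$ have norm $O(d/w_{\min})$. The projection of $E$ on $(\mathbb R^R)^{\otimes3}$ is $O_p(1)$. Therefore
$$X^\circ(U)-T=P_{\mathcal L}E+\Gamma\sqrt d\sum_j\bigotimes_mu_j^{(m)}+o(\sqrt d),\tag{9}$$
with a remainder of bounded multilinear rank. For the frame in Theorem 4.1(c), this gives $\gamma(X^\circ)\ge\gamma^*-o(d)$.

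From now on, let $X$ be a nearly optimal fit. Then $\gamma(X)\ge\gamma^*-o(d)$. Step 1 applies to both $X$ and $\tilde X$, since $\gamma(\tilde X)\ge\gamma(X)$. Thus
$$\|Y-X\|^2-\|Y-\tilde X\|^2=o(d).\tag{10}$$

**Step 3: the surplus components are orthogonal.** Apply (8) to $X$. Since $\gamma(X)\ge\gamma^*-o(d)$, both subtracted squares are $o(d)$, and $\|\Theta(U)\|^2=k\Gamma^2d+o(d)$. By Theorem 4.1(b), we may pass to a subsequence along which $S/\sqrt d$ converges to an element of $\mathcal B$. Write its pure block as $\Gamma S_0$.

Let $W=\operatorname{diag}(w_r)$. In each mode, apply to $X$ the matrix
$$(W^{-1/3}A_m^{-1})\oplus\big((\Gamma\sqrt d)^{-1/3}U_m^\top\big).$$
The signal becomes $\mathcal I_R$. The image of the pure block of $\Delta$ tends to $S_0$, and the images of its other blocks have norm $O((\sqrt d/w_{\min})^{1/3})$. Hence the block-diagonal tensor $V=\mathcal I_R\oplus S_0$ is a limit of tensors of CP rank at most $F$. It satisfies $V_{(m)}V_{(m)}^\top=I_F$ in every mode.

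We show that $V$ has an orthonormal decomposition, using simultaneous triangularization as in Stegeman and De Lathauwer (2009). The mode-1 slices of an $F\times F\times F$ tensor of rank at most $F$ have the form $BD_iC^\top$, with $D_i$ diagonal. A QR factorization of $B$ and a QL factorization of $C$ make all slices upper triangular in suitable orthonormal bases. By compactness, the same holds for $V$.

In these bases, the matrix $(\sum_iV_{ijl}^2)_{j,l}$ is upper triangular and doubly stochastic, so it is the identity. Thus $V=\sum_jv_j\otimes e_j\otimes e_j$ with $\sum_jv_jv_j^\top=I_F$, and the $v_j$ are orthonormal.

For unit vectors $x,y,z$, the equality $\sum_jx_jy_jz_j=1$ forces all three to be supported on one coordinate. So the only unit rank-one tensors having inner product one with $V$ are its $F$ components. The $R$ terms of $\mathcal I_R$ are therefore among these components, and the other $k$ give an orthonormal decomposition of $S_0$.

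**Step 4: conclusion.** Rotate the columns of each $U_m$ so that $S_0=\mathcal I_k$. Equations (7) and (9) now give $\|X-X^\circ(U)\|=o(\sqrt d)$. Lemma 3.2 yields the stated description of the components. In particular, $X$ is eventually $(\kappa/4,\sqrt d)$-regular. Lemma 3.1 and (10) give $\|G-\mathcal I_F\|\to0$. ∎

### A.4 Proof of Proposition 3.1

Let $E_0$ be a sum of $F-R$ unit rank-one tensors whose factors, in each mode, are orthonormal and orthogonal to those of $T$. For small $\sigma$, the fit $X^\circ=T+\sigma E_0$ is $(\kappa,\sigma)$-regular. The event $\|E-E_0\|\le\eta$ has positive probability, which does not depend on $\sigma$. On this event, $\|Y-X\|\le2\eta\sigma$ for small $\sigma$, so $\|X-X^\circ\|\le3\eta\sigma$. For small $\eta$, Lemmas 3.2 and 3.1 give $\|G-\mathcal I_F\|\le K\eta$. Choosing $\eta$ small enough gives $\mathrm{CC}_F\ge\tau$. ∎

### A.5 Proof of Theorem 4.1

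We first turn a linear rate in the upper tail into a superexponential lower tail. The use of Ehrhard's inequality for lower deviations follows Paouris and Valettas (2018).

**Lemma A.1** (Lower Tails). *Let $f_n$ be convex functions of standard Gaussian vectors, and let $c>0$. Suppose that for every small $\varepsilon>0$ and all large $n$,*
$$P(f_n>-\varepsilon n)\ge e^{-o(n)},\qquad P(f_n>\varepsilon n)\le e^{-c\varepsilon n}.$$
*Then $n^{-1}\log P(f_n\le-an)\to-\infty$ for every $a>0$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. By Ehrhard (1983), $\psi(x)=\Phi^{-1}(P(f_n\le x))$ is concave. The hypotheses give $\psi(-\varepsilon n)\le o(\sqrt n)$ and $\psi(\varepsilon n)\ge\sqrt{c\varepsilon n}$. For $\varepsilon<a$, concavity gives
$$\psi(-an)\le o(\sqrt n)-\frac{a-\varepsilon}{2\varepsilon}\sqrt{c\varepsilon n}.$$
Now let $\varepsilon\to0$. ∎

For $\theta\in\mathcal N$, let $\mathcal E(\theta,\eta)$ be the event that $\Omega$ holds, that $\max_U\|\Theta(U)\|\le(\|\theta\|+\eta)\sqrt n$, and that some frame $U^*$ satisfies $\|\Theta(U^*)/\sqrt n-\theta\|\le\eta$.

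**Lemma A.2** (Cost of a Prescribed Optimal Core). *If $t=\|\theta\|\ge\sqrt k\,\Gamma$, then*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac1n\log P(\mathcal E(\theta,\eta))\le-(t-\sqrt k\,\Gamma).$$
*If $t=\sqrt k\,\Gamma$ and $\theta\notin\mathcal B$, the limit is strictly negative.*

*Proof.* We use the first-moment method for critical points (Auffinger et al., 2013), with a volume bound in place of the Kac–Rice formula. Controlling the Hessian uniformly through a superexponential estimate and a net is an idea from Subag (2021).

Put $S=\theta/t$, and let $C_m$ be the lower-right $k\times k$ block of $S_{(m)}S_{(m)}^\top$. After a rotation of $\mathbb R^k$ in each mode, $C_m$ is diagonal. A zero diagonal entry corresponds to a zero slice of $S$. Delete these slices and the corresponding columns of $U_m$. We then have $U_m\in\mathbb R^{n\times k_m}$ with $k_m\le k$, and $0\prec C_m\preceq I$. Put $q=\sum_mk_m$, and define on $\mathbb R^{nq}$
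$$h(U)=\frac{\langle E,U\cdot S\rangle}{\sqrt n},\qquad L(U)=h(U)-\frac t2\sum_m\operatorname{tr}(U_mC_mU_m^\top).$$
On $\Omega$, their first three derivatives are bounded by $K$ on the set where all $\|U_m\|_{\rm op}\le2$.

Call $Z=(Z_m)$ *horizontal at $U$* if $U_m^\top Z_m=0$ for all $m$. This subspace has codimension $c_0=\sum_mk_m^2$. We fix a small $\delta>0$ and then take $\eta$ small in terms of $\delta$. Constants $K$ may depend on $\theta$, but not on $\delta$, $\eta$ or $n$.

**Step 1: $U^*$ is nearly critical.** Work on $\mathcal E(\theta,\eta)$. For a $k_m\times k_m$ matrix $\Xi$, the tensor $(0\oplus\Xi)\cdot_mS$ belongs to $\mathcal N$. So the derivative of $h$ at $U^*$ in the direction $U_m^*\Xi$ is
$$\langle\Theta(U^*)/\sqrt n,\,(0\oplus\Xi)\cdot_mS\rangle=t\operatorname{tr}(\Xi C_m)+O(\eta\|\Xi\|).$$
The corresponding derivative of $L$ is therefore $O(\eta\|\Xi\|)$.

On frames, $L-h$ is constant and $h\le t+\eta$, while $h(U^*)\ge t-\eta$. For a horizontal unit vector $Z$, the matrices $U_m^*(I-x^2Z_m^\top Z_m)^{1/2}+xZ_m$ form a frame. Taylor expansion along this curve gives
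$$x\langle\nabla L(U^*),Z\rangle+\tfrac{x^2}2\nabla^2L(U^*)[Z,Z]\le2\eta+K(\eta x^2+|x|^3).$$
Let $M=-\nabla^2L(U^*)$, and let $M_h$ be its compression to the horizontal space. Taking $x=\pm\eta^{1/2}$, and then adding the inequalities for $x=\pm\eta^{1/3}$, gives
$$\|\nabla L(U^*)\|\le K\eta^{1/2},\qquad M_h\succeq-K\eta^{1/3}I\succeq-\delta I.\tag{11}$$
By multilinearity,
$$\langle Z,MZ\rangle=t\sum_m\operatorname{tr}(Z_mC_mZ_m^\top)-\frac2{\sqrt n}W_{U^*}(Z),$$
where, with $j$ denoting the mode other than $m$ and $l$,
$$W_U(Z)=\sum_{m<l}\big\langle E,\,(0\oplus Z_m)\cdot_m(0\oplus Z_l)\cdot_l(I_R\oplus U_j)\cdot_jS\big\rangle.$$

**Step 2: a uniform bound for the quadratic term.** Set $Q_m=gC_m^{-1/2}$. For a frame $U$, let $O=(O_m)$ be a uniformly random frame that is horizontal at $U$, and put
$$\mathcal Z(U)=\mathbb E_O\exp\big(\sqrt n\,W_U(OQ^{1/2})\big),\qquad b=\sum_{m<l}\big\langle S,(0\oplus Q_m)\cdot_m(0\oplus Q_l)\cdot_lS\big\rangle.$$
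Here $OQ^{1/2}=(O_mQ_m^{1/2})_m$. For horizontal arguments, the three terms of $W_U$ involve mutually orthogonal blocks of $E$. Hence $\mathbb E\mathcal Z(U)=e^{nb/2}$.

For square matrices $\Psi_m$, put $\bar\Psi_m=0\oplus C_m^{-1/4}\Psi_mC_m^{-1/4}$. We claim that for $m\ne l$,
$$|\langle S,\bar\Psi_m\cdot_m\bar\Psi_l\cdot_lS\rangle|\le\|\Psi_m\|\,\|\Psi_l\|.\tag{12}$$
We use complex interpolation, as in quantum data-processing inequalities (Beigi, 2013). Replace the two nonzero blocks by
$$A(z)=C_m^{-z/2}\Psi_mC_m^{-(1-z)/2},\qquad B(z)=C_l^{-(1-z)/2}\Psi_lC_l^{-z/2}.$$
The inner product is then analytic and bounded on $0\le\operatorname{Re}z\le1$. For $\operatorname{Re}z=0$, move $B$ to the other side and apply Cauchy–Schwarz. This gives the bound $\operatorname{tr}(AC_mA^*)^{1/2}\operatorname{tr}(B^*C_lB)^{1/2}=\|\Psi_m\|\|\Psi_l\|$. For $\operatorname{Re}z=1$, move $A$ instead. The three-lines theorem at $z=\frac12$ proves (12).

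Let $O'$ be an independent copy of $O$, and take $\Psi_m=O_m^\top O_m'$. By (12), the covariance of $W_U(OQ^{1/2})$ and $W_U(O'Q^{1/2})$ is at most $g^2\sum_{m<l}\|\Psi_m\|\|\Psi_l\|\le g^2\sum_m\|\Psi_m\|^2$. Therefore
$$\frac{\mathbb E\mathcal Z(U)^2}{(\mathbb E\mathcal Z(U))^2}\le\prod_m\mathbb E\,e^{ng^2\|\Psi_m\|^2}.$$
The matrix $\Psi_m$ is distributed as a $k_m\times k_m$ corner of a Haar orthogonal matrix of size $n-k_m$. Its density on the operator-norm unit ball is proportional to $\det(I-\Psi^\top\Psi)^{(n-3k_m-1)/2}$ (Eaton, 1989), so it is at most $n^Ke^{-n\|\Psi\|^2/2}$. Since $g^2<\frac12$, the ratio above is at most $n^K$.

By the Paley–Zygmund and Markov inequalities, Lemma A.1 applies to $\log\mathcal Z(U)-nb/2$, which is convex in $E$. Two frames at distance $r$ are related by rotations within $Kr$ of the identity. So, on $\Omega$, $\log\mathcal Z$ is $Kn$-Lipschitz in $U$. The frames have an $r$-net of size $(K/r)^{nq}$. A union bound shows that on $\Omega$, outside an event of superexponentially small probability,
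$$\log\mathcal Z(U)\ge n(b/2-\delta)\quad\text{for every frame }U.\tag{13}$$

**Step 3: the determinant.** By (11), $M_h+3\delta I\succ0$. Write $\det(M_h+3\delta I)^{-1/2}$ as a Gaussian integral over the horizontal space. Change measure so that $Z_m$ has $n-k_m$ independent rows with law $\mathrm N(0,Q_m/n)$. This gives
$$\det(M_h+3\delta I)^{-1/2}=\prod_m(\det Q_m)^{\frac{n-k_m}2}\;\mathbb E_Z\exp\Big(\sqrt nW_{U^*}(Z)+\frac n2\sum_m\operatorname{tr}\big[Z_m^\top Z_m(Q_m^{-1}-tC_m-3\delta I)\big]\Big).$$
The polar factor of $Z_m$ is uniform and independent of $Z_m^\top Z_m$. Restrict the expectation to $\|Z_m^\top Z_m-Q_m\|\le n^{-1/4}$, which has probability tending to one. Replacing each Gram matrix by $Q_m$ then changes the exponent by $o(n)$ on $\Omega$. By (13), for large $n$,
$$\frac1n\log\det(M_h+3\delta I)\le\Lambda+K\delta,\qquad\Lambda=\sum_m\big(t\operatorname{tr}(Q_mC_m)-k_m-\log\det Q_m\big)-b.$$

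Let $\mu_i$ and $\nu_i$ be the eigenvalues of $M$ and $M_h$ in increasing order. For $c_0<i\le nq-c_0$, interlacing gives $-\delta\le\mu_i\le\nu_i$, so $(\mu_i^2+\delta^2)^{1/2}\le\nu_i+3\delta$. The remaining factors of the two determinants are bounded in number and lie in $[\delta,K]$. Hence, for large $n$,
$$\det(M^2+\delta^2I)^{1/2}\le e^{n(\Lambda+K\delta)}.\tag{14}$$

**Step 4: the volume of nearly critical points.** Let $\mathbf C$ be the operator $Z\mapsto(Z_mC_m)_m$, and let $v$ be the volume of a ball of radius $\delta^4$ in $\mathbb R^{nq}$. Let $\mathcal A$ be the set of $U\in\mathbb R^{nq}$ with
$$\max_m\|U_m^\top U_m-I\|_{\rm op}\le\delta,\qquad h(U)\ge t-\delta,\qquad\|\mathbf C^{-1/2}\nabla L(U)\|\le(1+\delta)\delta^4.$$

Suppose that $\|\mathbf C^{-1/2}MZ\|^2+\delta^2\|Z\|^2\le\delta^8$. Then $\|Z\|\le\delta^3$, and (11) gives
$$\|\mathbf C^{-1/2}\nabla L(U^*+Z)\|\le K\eta^{1/2}+\delta^4+K\delta^6.$$
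So $U^*+Z\in\mathcal A$ for small $\delta$ and $\eta$. This ellipsoid has volume $v\det(M\mathbf C^{-1}M+\delta^2I)^{-1/2}$. Since $\mathbf C\preceq I$,
$$\det(M\mathbf C^{-1}M+\delta^2I)=\frac{\det(M^2+\delta^2\mathbf C)}{\det\mathbf C}\le\frac{\det(M^2+\delta^2I)}{\det\mathbf C}.$$
Thus $\mathcal E(\theta,\eta)$ and (13) imply, through (14), that
$$\operatorname{Vol}(\mathcal A)\ge v\exp\Big(n\Big[\frac12\sum_m\log\det C_m-\Lambda-K\delta\Big]\Big).\tag{15}$$

We next bound the expected volume. The first condition defining $\mathcal A$ confines $U$ to a product of balls of total volume at most $(2\pi e(1+\delta)/n)^{nq/2}$. Fix a $U$ satisfying that condition. The variable $h(U)$ is centered Gaussian with variance at most $(1+\delta)^3/n$.

The quadratic term in $L$ contributes nothing to the horizontal gradient. The three horizontal gradient components and $h(U)$ involve mutually orthogonal blocks of $E$, so they are independent. The horizontal part of $\mathbf C^{-1/2}\nabla L(U)$ has covariance at least $(1-\delta)^2I/n$. Its density is therefore at most $(n/(2\pi(1-\delta)^2))^{(nq-c_0)/2}$. Since $c_0$ is fixed, for large $n$,
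$$P(U\in\mathcal A)\le v\,(n/2\pi)^{nq/2}e^{-nt^2/2+K\delta n},\qquad\mathbb E\operatorname{Vol}(\mathcal A)\le v\,e^{n(q/2-t^2/2+K\delta)}.$$
Combine this with (15) by Markov's inequality, substitute $Q_m=gC_m^{-1/2}$, and let $\delta\to0$. The terms $\log\det C_m$ cancel, and the limit in the lemma is at most
$$\Sigma=-\frac{t^2}2+gt\sum_m\operatorname{tr}C_m^{1/2}-q\Big(\frac12+\log g\Big)-b.$$

**Step 5: bounding the exponent.** Draw an index triple $(i_1,i_2,i_3)$ with probability $S_{i_1i_2i_3}^2$. If $i_m\le R$, set $\zeta_m=0$. Otherwise set $\zeta_m=(kp)^{-1/2}$, where $p$ is the diagonal entry of $C_m$ corresponding to $i_m$. Then
$$\mathbb E\zeta_m^2=\frac{k_m}k\le1,\qquad\operatorname{tr}C_m^{1/2}=\sqrt k\,\mathbb E\zeta_m,\qquad b=g^2k\sum_{m<l}\mathbb E\zeta_m\zeta_l.$$
Put $\rho=\sum_m(1-\mathbb E\zeta_m)\ge0$. Expanding $\mathbb E(\zeta_m+\zeta_l-2)^2\ge0$ gives $\mathbb E\zeta_m\zeta_l\ge2\mathbb E\zeta_m+2\mathbb E\zeta_l-3$. Hence $b\ge g^2k(3-4\rho)$.

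Write $t=\sqrt k\,s$, so that $s\ge\Gamma$. We have $q\le3k$, and $\frac12+\log g<0$ by (4). Using (3) for the equality and (4) for the last inequality,
$$\begin{aligned}\frac\Sigma k&\le-\frac{s^2}2+gs(3-\rho)-3\Big(\frac12+\log g\Big)-g^2(3-4\rho)\\&=-\frac{s^2-\Gamma^2}2+3g(s-\Gamma)-g(s-4g)\rho\\&\le-(s-\Gamma)-g(\Gamma-4g)\rho.\end{aligned}$$
This proves the first claim. If $\rho=0$, each $\zeta_m$ has mean one and second moment at most one, so it equals one almost surely. Then $S$ is supported on the pure block and every $C_m$ equals $I_k/k$. For $s=\Gamma$ this means $\theta\in\mathcal B$, which proves the second claim. ∎

**Proof of (a).** On $\Omega$, $\|\Theta(U)\|\le K\sqrt n$ for all frames. By Lemma A.2 and compactness, the set $\{\theta\in\mathcal N:\sqrt k\,\Gamma+\varepsilon\le\|\theta\|\le K\}$ is covered by finitely many balls $B(\theta_i,\eta_i)$ with $P(\mathcal E(\theta_i,\eta_i))\le e^{-3\varepsilon n/4}$ for large $n$. If $\Omega$ and the event in (a) both occur, a maximizing frame shows that one of these events occurs. A union bound finishes the proof.

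**Proof of (b).** Cover the compact set $\{\theta\in\mathcal N:\|\theta\|=\sqrt k\,\Gamma,\ \operatorname{dist}(\theta,\mathcal B)\ge\varepsilon/2\}$ by finitely many balls $B(\theta_i,\eta_i/2)$ with $P(\mathcal E(\theta_i,\eta_i))\to0$. Let $\eta$ be the minimum of $\varepsilon/2$ and the numbers $\eta_i/2$. By (a), we may assume that $\Omega$ holds and $\max_U\|\Theta(U)\|\le(\sqrt k\,\Gamma+\eta)\sqrt n$. If a frame violates (b), then $\Theta(U)/\sqrt n$ is within $\eta$ of the compact set. So one of the events $\mathcal E(\theta_i,\eta_i)$ occurs.

**Proof of (c).** Let $\tilde E$ be a standard Gaussian tensor of side $n$. By (5), and by (a) with $R=0$ and $k=1$, Lemma A.1 applies to $\sqrt n\|\tilde E\|_{\rm inj}-\Gamma n$.

Fix $j<k$ and three $j$-dimensional subspaces of $\mathbb R^n$. The restriction of $E$ to their orthogonal complements in $\mathbb R^n$ is standard Gaussian of side $n-j$. So its injective norm is at least $(\Gamma-\varepsilon/2)\sqrt n$, except with superexponentially small probability. On $\Omega$, this norm is $K\sqrt n$-Lipschitz in the three projectors. A net of size $e^{O(n)}$ therefore gives the lower bound $(\Gamma-\varepsilon)\sqrt n$ for all triples of subspaces at once. Now choose the columns of the frame successively, each triple orthogonal to the earlier ones. ∎

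### A.6 Proof of Theorem 5.1

Let $P_m$ project onto $\operatorname{col}(T_{(m)})$. Let $H_m$ be the Khatri–Rao product of the two loadings other than $B_m$, with limit $H_m^0$. For small $\sigma$, stationarity gives $B_m=Y_{(m)}H_m(H_m^\top H_m)^{-1}$. Hence $P_mB_m^0=B_m^0$ and
$$(I-P_m)B_m=\sigma(N_m+o(1)),\qquad N_m=(I-P_m)E_{(m)}H_m^0(H_m^{0\top}H_m^0)^{-1}.$$

Fix a unit vector $v_m\in\ker B_m^0$. Since $P_mB_m$ and its limit both have rank $R$, there are $v_m(\sigma)\in\ker(P_mB_m)$ converging to $v_m$. Put $u_m=B_mv_m(\sigma)/\sigma$. Then $u_m\in\operatorname{col}(B_m)$, $P_mu_m=0$, $u_m\to N_mv_m$, and $\|B_m^\top u_m\|=O(\sigma)$. Consequently,
$$\sigma|E(u_1,u_2,u_3)|=|Y(u_1,u_2,u_3)|=|G(B_1^\top u_1,B_2^\top u_2,B_3^\top u_3)|\le O(\sigma^3)\|G\|.$$

Each $N_mv_m$ is a nonzero linear function of the block of $E$ that is orthogonal to the signal in mode $m$ only. These three blocks and the pure block are disjoint. So $E(N_1v_1,N_2v_2,N_3v_3)$ is a nonzero polynomial in $E$, and it vanishes only on a null set. Outside that set, $\|G\|\ge c\,\sigma^{-2}$ for small $\sigma$, and (1) gives the result. ∎

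For Remark 5.1, take the displayed $(R+1)$-term decomposition as $B^0$. Its Khatri–Rao products have full column rank. The tangent spaces of the first $R$ components have disjoint supports, on entries with a repeated index in $\{1,\dots,R\}$.

Suppose that a tangent vector $x\otimes\mathbf 1\otimes\mathbf 1+\mathbf 1\otimes y\otimes\mathbf 1+\mathbf 1\otimes\mathbf 1\otimes z$ of the last component is supported on those entries. Then $x,y,z\in\mathbb R^R$, and $x_i+y_j+z_l=0$ for all distinct $i,j,l\le R$. For $R\ge4$ this forces $x,y,z$ to be constant, and the tangent vector is zero. So the Jacobian is injective modulo rescaling, and the Hessian at $\sigma=0$ is positive definite modulo rescaling. The implicit function theorem gives the branch of local minimizers.

### A.7 Proof of Theorem 6.1

(a) Condition on $Y$. The mode-1 unfolding of $(B_1^+,B_2^+,B_3^+)\cdot T$ has rank less than $F$. Let $v$ be a unit vector in its left kernel, and put $Z=v\otimes\operatorname{diag}(v)$. Then $\|Z\|=1$ and $\langle\mathcal I_F,Z\rangle=1$.

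The variable $\xi=\langle(B_1^+,B_2^+,B_3^+)\cdot Y',Z\rangle$ is a linear functional of $E'$, and $|\xi-1|\le D_F$. On $(0,\infty)$ it has a nonincreasing density of total mass at most $\frac12$. As in one-observation confidence intervals (Blachman and Machol, 1987),
$$P(|\xi-1|\le\eta)\le\frac{2\eta}{1+\eta}\,P(0<\xi\le1+\eta)\le\frac\eta{1+\eta}.$$

(b) By Theorem 3.1 and Step 1 of its proof, with probability tending to one the fit is $(\kappa/2,w_{\min}/2)$-regular and $\|X-T\|\le K\sigma\sqrt d$. On this event,
$$D_R=\|(B_1^+,B_2^+,B_3^+)\cdot(T-X+E')\|.$$
Only the projection of $E'$ onto an $R^3$-dimensional subspace contributes. That subspace is independent of $E'$, so the projection has norm $O_p(\sigma)$. Lemma 3.1 gives the stated rate. Thus $P(D_R\le\eta)\to1$, while (a) bounds the probability of accepting any larger order by $(F_{\max}-R)\eta\to0$. ∎
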